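# A Short Proof of Local Convergence for Shadow-Price Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evans and McGough (2018) show that an agent who estimates shadow prices by least squares learns the optimal policy of a discounted linear-quadratic problem. Their theorem is local, uses a projection facility, and assumes that the optimally controlled state is stable with nonsingular second moments. Its proof rests on the stability theory of the Riccati map, Ljung's theorem on recursive algorithms, and a converse Lyapunov theorem. We prove the theorem without any of these. The sample second moments of the state nearly solve a linear equation, so a block of updates amounts to one damped step of a deterministic map. Discounting makes that map contract locally toward the optimal beliefs. With bounded shocks, as in the original statement, the only probabilistic tools needed are the Azuma–Hoeffding inequality and the Borel–Cantelli lemma.

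JEL Classifications: C61; D83; D84

Key Words: Adaptive Learning, Shadow Prices, Stochastic Approximation

## 1 Introduction

Economic models routinely credit their agents with the solution to an infinite-horizon control problem. One defense of this practice is that a much simpler rule of behavior, revised in the light of experience, may lead to the same decisions. Evans and McGough (2018), henceforth EM, give this defense a precise form. Their agent forecasts tomorrow's shadow prices, solves a two-period problem, and updates two regressions. Their main result, Theorem 4, says that in a linear-quadratic environment the decision rule converges almost surely to the optimal one. The result requires that the optimally controlled state be stable with nonsingular second moments, and that a projection facility keep beliefs near the optimum.

The behavior is elementary, but the only proof we know of is not. EM first transform the control problem to remove discounting and cross terms. They then analyze the Riccati map, using detectability to locate the eigenvalues of its derivative. This gives the stability of a differential equation. A converse Lyapunov theorem supplies the projection facility, and the passage from the differential equation to the random recursion is delegated to Theorem 4 of Ljung (1977).

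We give a direct proof, based on three observations.

1. The theorem already assumes that the optimal state dynamics are stable. Together with discounting, this bounds the relevant spectral radius by the discount factor. No stability theory for the Riccati map is needed, and detectability is never used.
2. Apart from a martingale term, the data enter the updates only through their second moments. Sample second moments nearly satisfy the linear equation that determines the population moments. This replaces the general averaging theory.
3. The resulting map contracts toward the optimal beliefs in a suitable norm. Two concentric balls then serve as the projection facility, and one scalar inequality shows both that projection eventually stops and that beliefs converge.

The proof covers the algorithm exactly as EM specify it. The transition matrix is estimated, the perceived shadow-price matrix need not be symmetric, and all their gain sequences are allowed, including those that are not square summable.

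Section 2 reviews related arguments. Section 3 sets out the model and states the result, Theorem 1. Section 4 treats unbounded shocks and other projection regions, and Section 5 concludes. The whole convergence proof is in Appendix A.

## 2 Background and Motivation

### 2.1 Convergence proofs for recursive learning

Since Marcet and Sargent (1989), least-squares learning has usually been studied through the differential equation that Ljung (1977) associates with a recursive algorithm. Evans and Honkapohja (2001) give a full account. The method applies to very general updating rules, and its proof is correspondingly long. We borrow its basic device, which is to hold the estimate fixed over a block of dates with small total gain.

The same device appears in Bertsekas and Tsitsiklis (1996). Qian, Xie, Liu and Zhang (2026) use blocks of shrinking total gain to obtain convergence rates for contractive algorithms. They assume a global contraction, noise from a fixed and uniformly mixing Markov chain, and gains that decay faster than $t^{-2/3}$. Chandak (2026) gives an elementary treatment of contractive algorithms with martingale-difference noise, also using the Azuma–Hoeffding inequality. These results do not apply directly here, because the contraction is local and the law of the state depends on current beliefs.

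### 2.2 Ingredients of the direct argument

Our other ingredients also have precedents. The envelope calculation of the derivative of the shadow-price map is in EM, as is the observation that the moment matrix drops out of the linearized coefficient updates. That discounting and stationarity together yield a contraction is familiar from the analysis of temporal-difference learning by Tsitsiklis and Van Roy (1997). The step from a spectral radius to a local contraction is Ostrowski's argument; see Ortega and Rheinboldt (1970). Recovering the sample moments of a stable autoregression from a linear matrix equation is standard in time-series analysis; see Anderson (1971).

Our contribution is to show that these elementary steps suffice for the whole theorem. Each is proved below.

## 3 Learning to optimize

### 3.1 The linear-quadratic problem

The agent chooses controls $u_t\in\mathbb R^m$ to minimize $E\sum_{t\ge0}\beta^t c(x_t,u_t)$, where $0<\beta<1$, $x_t\in\mathbb R^n$, and

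$$
c(x,u)=x'Rx+u'Qu+2x'Wu,\qquad x_t=Ax_{t-1}+Bu_{t-1}+C\varepsilon_t .
$$

The first state is the constant one. Thus, with $e=(1,0,\dots,0)'$, we have $e'x_0=1$, $e'A=e'$, $e'B=0$ and $e'C=0$. The shocks are i.i.d. and bounded, with mean zero and covariance $\sigma^2I$. Put $V=\sigma^2CC'$.

Call a matrix *stable* if its spectral radius is less than one. We keep EM's labels for the assumptions.

**LQ.1.** $Q$ is symmetric positive definite, and $R-WQ^{-1}W'$ is symmetric positive semi-definite.

**LQ.2.** $\beta^{1/2}(A+BF_0)$ is stable for some $F_0$.

The second is EM's stabilizability condition written in the original variables. Define the Riccati map

$$
\Gamma(P)=R+\beta A'PA-(\beta A'PB+W)(Q+\beta B'PB)^{-1}(\beta B'PA+W').
$$

The following classical fact only identifies what the agent is to learn. Its short proof is in Appendix C.

**Lemma 1.** *Under LQ.1 and LQ.2, the iterates $\Gamma^j(0)$ converge to a symmetric positive semi-definite $P^*$ with $\Gamma(P^*)=P^*$. The rule $u=-F^*x$ is optimal, where*

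$$
F^*=(Q+\beta B'P^*B)^{-1}(\beta B'P^*A+W').
$$

EM also impose a detectability condition, LQ.3, and define $P^*$ as the unique positive semi-definite fixed point of $\Gamma$. Under their assumptions the two definitions therefore agree. Their remaining assumption concerns $L^*=A-BF^*$, whose first row is $e'$.

**LQ.RTL.** The lower right $(n-1)\times(n-1)$ block of $L^*$ is stable, and $\Sigma=\lim_t Ex_tx_t'$ is nonsingular for the process $x_t=L^*x_{t-1}+C\varepsilon_t$.

We maintain LQ.1, LQ.2 and LQ.RTL from here on.

### 3.2 Shadow-price learning

The agent knows $\beta$, $c$ and $B$. Beliefs are a triple $\theta=(\mathcal R,H,\tilde A)$ of $n\times n$ matrices. Here $\mathcal R$ estimates the second moments of the state, $Hx$ is the forecasting rule for shadow prices, and $\tilde A$ estimates $A$. The agent's two-period problem gives the control $u=F(\theta)x$ and the revised shadow price $\lambda=T(\theta)x$, where

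$$
\begin{aligned}
F(\theta)&=(2Q-\beta B'HB)^{-1}(\beta B'H\tilde A-2W'),\\
T(\theta)&=-2R-2WF(\theta)+\beta\tilde A'H\big(\tilde A+BF(\theta)\big).
\end{aligned}
$$

These are EM's maps $F^{SP}$ and $T^{SP}$. The state then actually moves according to

$$
L(\theta)=A+BF(\theta)=\begin{pmatrix}1&0\\ \ell(\theta)&M(\theta)\end{pmatrix}.
$$

Let $\Theta$ be the open set of beliefs for which $\mathcal R$ and $2Q-\beta B'HB$ are invertible and $M(\theta)$ is stable. Put $H^*=-2P^*$ and $\theta^*=(\Sigma,H^*,A)$. Substitution gives

$$
F(\theta^*)=-F^*,\qquad T(\theta^*)=-2\Gamma(P^*)=H^*,
$$

and $\theta^*\in\Theta$ by LQ.1 and LQ.RTL.

#### 3.2.1 Stylized learning

Suppose first that beliefs are held fixed. The second moments of the state are then determined by a linear equation, and any near-solution of that equation is near the solution. We write $|\cdot|$ for the Euclidean norm of a vector or array.

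**Lemma 2.** *For each $\theta\in\Theta$ there is a unique matrix $S=S(\theta)$ with $S=L(\theta)SL(\theta)'+V$ and $S_{11}=1$. It is smooth in $\theta$, and $S(\theta^*)=\Sigma$. On each compact subset of $\Theta$ there is a constant $K$ such that*

$$
|Y-S(\theta)|\le K\,|Y-L(\theta)YL(\theta)'-V|\qquad\text{whenever } Y_{11}=1 .
$$

A least-squares update with unit gain, using these moments in place of data, would take $\theta$ to

$$
G(\theta)=\Big(S(\theta),\;\; H+\big(T(\theta)-H\big)S(\theta)\mathcal R^{-1},\;\; \tilde A+(A-\tilde A)S(\theta)\mathcal R^{-1}\Big).
$$

Near $\theta^*$, this update shrinks errors by a factor as close to $\beta$ as we like.

**Lemma 3.** *Fix $\rho\in(\beta,1)$. There are an inner-product norm $\|\cdot\|$ and a ball $\mathcal D=\{\theta:\|\theta-\theta^*\|\le r\}\subset\Theta$, with $r>0$, such that:*

1. *$\|G(\theta)-\theta^*\|\le\rho\,\|\theta-\theta^*\|$ for all $\theta\in\mathcal D$.*
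2. *For some norm $|\cdot|_0$ and some $q<1$, $|M(\theta)y|_0\le q|y|_0$ for all $y$ and all $\theta\in\mathcal D$.*

We fix $\rho$, the norms and the ball for the rest of the paper.

#### 3.2.2 Real-time learning

An agent with beliefs $\theta_t=(\mathcal R_t,H_t,A_t)$ sets $u_t=F(\theta_t)x_t$ and $\lambda_t=T(\theta_t)x_t$. At each date $t\ge1$ the agent computes provisional beliefs $\hat\theta_t=(\hat{\mathcal R}_t,\hat H_t,\hat A_t)$ by

$$
\begin{aligned}
\hat{\mathcal R}_t&=\mathcal R_{t-1}+\gamma_t\,(x_tx_t'-\mathcal R_{t-1}),\\
\hat H_t&=H_{t-1}+\gamma_t\,(\lambda_{t-1}-H_{t-1}x_{t-1})\,x_{t-1}'\mathcal R_{t-1}^{-1},\\
\hat A_t&=A_{t-1}+\gamma_t\,(x_t-Bu_{t-1}-A_{t-1}x_{t-1})\,x_{t-1}'\mathcal R_{t-1}^{-1}.
\end{aligned}
\tag{1}
$$

These are the updates in EM's system (34), transposed. The gains are nonrandom, positive and nonincreasing, with

$$
\sum_t\gamma_t=\infty,\qquad \gamma_t\log t\to0 . \tag{2}
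$$

This includes EM's gains $\gamma_t=\kappa(t+N)^{-\vartheta}$, for all $0<\kappa,\vartheta\le1$ and $N\ge0$.

To define the projection facility, choose any radii $0<r_2<r_1\le r$. If $\|\hat\theta_t-\theta^*\|<r_1$, set $\theta_t=\hat\theta_t$. Otherwise there is a *reset*, and $\theta_t$ is any point with $\|\theta_t-\theta^*\|\le r_2$. That point may depend measurably on the history through date $t$. The initial state $x_0$ is arbitrary, subject to $e'x_0=1$, and initial beliefs satisfy $\|\theta_0-\theta^*\|<r_1$.

We compare (1) with $G$ over blocks of dates. Given $\tau\in(0,1]$ and a date $s$, let $s^+$ be the first date at which $\gamma_{s+1}+\dots+\gamma_{s^+}\ge\tau$. The *block after $s$* consists of the dates $s<k\le s^+$.

**Lemma 4.** *There is a constant $K$ such that, for each $\tau\in(0,1]$, almost surely the following hold for all large $s$.*

1. *$\|\hat\theta_k-\theta_s\|\le K\tau$ for all $k$ in the block after $s$, up to and including its first reset if it has one.*
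2. *If the block has no reset, then $\|\theta_{s^+}-(1-\tau)\theta_s-\tau G(\theta_s)\|\le K\tau^2$.*

A block thus removes at least a fraction $(1-\rho)\tau$ of the error in beliefs and adds at most $K\tau^2$. Since $\tau$ is a parameter of the proof only, it can be taken as small as we please. This gives EM's Theorem 4.

**Theorem 1 (Asymptotic optimality).** *Assume LQ.1, LQ.2 and LQ.RTL, with bounded i.i.d. shocks and nonincreasing gains satisfying (2). Let beliefs start within distance $r_1$ of $\theta^*$ and follow (1) with the projection facility above. Then, almost surely, there are only finitely many resets, and*

$$
(\mathcal R_t,H_t,A_t)\to(\Sigma,H^*,A),\qquad F(\theta_t)\to-F^* .
$$

## 4 Extensions

This section takes up two further features of EM's treatment. Neither is needed for Theorem 1. The proofs are in Appendix B.

### 4.1 Unbounded shocks

EM remark that finite moments can replace compact support. Our argument gives this as well, because it needs the state to be bounded only on average over a block.

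**Proposition 1.** *For gains $\gamma_t=\kappa(t+N)^{-\vartheta}$ as above, Theorem 1 remains true if the shocks are unbounded but have finite moments of all orders.*

### 4.2 Other projection regions

EM build their facility from two sublevel sets of a Lyapunov function for $\dot\theta=G(\theta)-\theta$. Ours has the same form. By Lemma 3, the function $U(\theta)=\|\theta-\theta^*\|^2$ satisfies $DU(\theta)(G(\theta)-\theta)\le-2(1-\rho)U(\theta)$ on $\mathcal D$. Other Lyapunov functions may also be used.

**Proposition 2.** *Keep the assumptions of Theorem 1 on the model, shocks and gains. Let $U$ be continuously differentiable on an open neighborhood of $\theta^*$ in $\Theta$. Suppose that $U(\theta^*)=0$, and that $U(\theta)>0$ and $DU(\theta)(G(\theta)-\theta)<0$ for $\theta\ne\theta^*$. Let $0<c_2<c_1$, with $\{U\le c_1\}$ compact and containing $\theta_0$. Reset beliefs into $\{U\le c_2\}$ whenever $\hat\theta_t$ is not in the interior of $\{U\le c_1\}$.*

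*Then the conclusions of Theorem 1 hold almost surely on the event that $x_t$ is bounded. This event has probability one if $\{U\le c_1\}\subset\mathcal D$.*

For regions that extend beyond $\mathcal D$, we do not claim that the state stays bounded.

## 5 Conclusion

The local convergence of projected shadow-price learning follows from a linear equation for second moments and a contraction supplied by discounting. The simplification depends on LQ.RTL, which EM impose for real-time learning. Their result on stylized learning, Theorem 3, assumes detectability without LQ.RTL, and we have not reproved it in that generality.

## Appendix A: Proofs

**Proof of Lemma 2.** Write $L=L(\theta)$ and $\Lambda Y=Y-LYL'$. Since $e'L=e'$, the map $\Lambda$ takes values in $\mathcal N=\{Y:Y_{11}=0\}$. Also $V\in\mathcal N$, since $e'C=0$.

Because $M(\theta)$ is stable, $L^j\to\pi e'$ for some vector $\pi$. If $Y\in\mathcal N$ and $\Lambda Y=0$, then

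$$
Y=L^jY(L')^j\to Y_{11}\pi\pi'=0 .
$$

So the restriction of $\Lambda$ to $\mathcal N$ has an inverse $\Lambda^{-1}$, which is smooth in $\theta$. The unique solution is therefore $S=ee'+\Lambda^{-1}(V-\Lambda(ee'))$. If $Y_{11}=1$, then $Y-S=\Lambda^{-1}(\Lambda Y-V)$, which gives the bound.

Finally, under the optimal rule $Ex_tx_t'=L^*(Ex_{t-1}x_{t-1}')L^{*\prime}+V$. Taking limits shows that $\Sigma=S(\theta^*)$. ■

**Proof of Lemma 3.** If a linear map $J$ has spectral radius less than $a$, then

$$
\|v\|^2=\sum_{j\ge0}a^{-2j}|J^jv|^2 \tag{3}
$$

defines an inner-product norm with $\|Jv\|\le a\|v\|$. Applied to $M(\theta^*)$, this gives item 2 near $\theta^*$ by continuity. Since $G(\theta^*)=\theta^*$, applying it to $DG(\theta^*)$ with $\beta<a<\rho$ gives item 1 on a small ball, provided that $DG(\theta^*)$ has spectral radius at most $\beta$. We now check this.

The difference

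$$
G-(S,T,A)=\Big(0,\;(T-H)(S\mathcal R^{-1}-I),\;(A-\tilde A)(S\mathcal R^{-1}-I)\Big)
$$

has zero derivative at $\theta^*$, since both factors in each product vanish there. Neither $S$ nor $T$ depends on $\mathcal R$, and $A$ is constant. Hence $DG(\theta^*)$ is block triangular, with diagonal blocks $0$, $\partial T/\partial H$ and $0$.

To compute the middle block, set $\tilde A=A$. By definition, $F=F(\theta)$ solves

$$
\Phi:=-2W'-2QF+\beta B'H(A+BF)=0 .
$$

Adding $F'\Phi$ to $T$ gives

$$
T=-2(R+WF+F'W'+F'QF)+\beta(A+BF)'H(A+BF).
$$

At the symmetric matrix $H^*$, the differential of the right side with respect to $F$ is $(dF)'\Phi+\Phi'dF=0$. So $\partial T/\partial H$ is the map $\Delta\mapsto\beta L^{*\prime}\Delta L^*$, for symmetric and nonsymmetric $\Delta$ alike. The powers of $L^*$ are bounded by LQ.RTL, so this map has spectral radius at most $\beta$. ■

**Proof of Lemma 4.** Constants, including those implicit in $O(\cdot)$, are nonrandom and do not depend on $s$ or $\tau$. Write $L_k=L(\theta_k)$ and $X_k=x_kx_k'$. For the block after $s$, define the total gain and the weighted average

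$$
\tau_s=\sum_{s<k\le s^+}\gamma_k,\qquad \langle z_k\rangle=\frac1{\tau_s}\sum_{s<k\le s^+}\gamma_kz_k .
$$

Take $s$ large enough that $\gamma_{s+1}\le\tau^2$. Then $\tau\le\tau_s\le\tau+\tau^2$.

*Step 1: The state is bounded.* Beliefs never leave $\mathcal D$, and $x_k=L_{k-1}x_{k-1}+C\varepsilon_k$. Writing $x_k=(1,y_k')'$, Lemma 3 gives

$$
|y_k|_0\le q|y_{k-1}|_0+K_0(1+|\varepsilon_k|) \tag{4}
$$

for a constant $K_0$. Hence $x_k=O(1)$.

*Step 2: The noise averages out.* Since $\varepsilon_k$ is independent of the history through date $k-1$,

$$
\xi_k=\big(X_k-L_{k-1}X_{k-1}L_{k-1}'-V,\;\; C\varepsilon_kx_{k-1}'\big)
$$

is a martingale difference sequence, whether or not resets occur. Its entries are bounded by a constant $b$.

The Azuma–Hoeffding inequality (Hoeffding 1963; Azuma 1967) states that scalar martingale differences with $|m_k|\le b_k$, for constants $b_k$, satisfy

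$$
\Pr\Big(\Big|\sum m_k\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2\sum b_k^2}\Big),\qquad z>0 .
$$

Over the block, $\sum\gamma_k^2\le\gamma_{s+1}\tau_s$. So each entry of $\langle\xi_k\rangle$ exceeds $\tau$ in absolute value with probability at most $2\exp(-\tau^3/(2b^2\gamma_{s+1}))$. By (2), these bounds are summable in $s$. By Borel–Cantelli, almost surely,

$$
\langle\xi_k\rangle=O(\tau)\quad\text{for all large } s. \tag{5}
$$

Fix such an $s$. The rest of the argument is deterministic.

*Step 3: Beliefs move little within a block.* Put $Z_k=(X_k,X_{k-1},C\varepsilon_kx_{k-1}')$. Then (1) reads $\hat\theta_k=\theta_{k-1}+\gamma_kf(\theta_{k-1},Z_k)$, where, for $Z=(Z^1,Z^2,Z^3)$,

$$
f(\theta,Z)=\Big(Z^1-\mathcal R,\;\;(T(\theta)-H)Z^2\mathcal R^{-1},\;\;\big((A-\tilde A)Z^2+Z^3\big)\mathcal R^{-1}\Big).
$$

The function $f$ is affine in $Z$. As a function of $\theta\in\mathcal D$, it is bounded and Lipschitz with constants $O(1+|Z|)$. Since $\langle|Z_k|\rangle=O(1)$, summing the increments proves item 1.

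Assume from now on that the block has no reset, so that $\theta_k=\theta_s+O(\tau)$ throughout it.

*Step 4: Sample moments are close to $S(\theta_s)$.* Summation by parts and the monotonicity of the gains give

$$
\tau_s\langle X_k-X_{k-1}\rangle
=\gamma_{s^+}X_{s^+}-\gamma_{s+1}X_s+\sum_{s<k<s^+}(\gamma_k-\gamma_{k+1})X_k
=O(\tau^2). \tag{6}
$$

Let $Y=\langle X_{k-1}\rangle$. Using (6), then (5), then $L_{k-1}=L_s+O(\tau)$, we obtain

$$
\begin{aligned}
Y&=\langle X_k\rangle+O(\tau)\\
&=\langle L_{k-1}X_{k-1}L_{k-1}'\rangle+V+O(\tau)\\
&=L_sYL_s'+V+O(\tau).
\end{aligned}
$$

Since $Y_{11}=1$, Lemma 2 gives $Y=S(\theta_s)+O(\tau)$. Together with (5) and (6), this shows that

$$
\langle Z_k\rangle=\big(S(\theta_s),S(\theta_s),0\big)+O(\tau).
$$

*Step 5: The block is a damped step of $G$.* By definition, $f(\theta,(S(\theta),S(\theta),0))=G(\theta)-\theta$. Because $f$ is Lipschitz in $\theta$ and affine in $Z$,

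$$
\begin{aligned}
\theta_{s^+}-\theta_s&=\tau_s\big\langle f(\theta_{k-1},Z_k)\big\rangle\\
&=\tau_s f\big(\theta_s,\langle Z_k\rangle\big)+O(\tau^2)\\
&=\tau\big(G(\theta_s)-\theta_s\big)+O(\tau^2).
\end{aligned}
$$

This is item 2. ■

**Proof of Theorem 1.** Put $d_t=\|\theta_t-\theta^*\|$ and $\alpha=1-\rho$. For each $\tau$, Lemmas 3 and 4 show that, almost surely, every sufficiently late block without a reset satisfies

$$
d_{s^+}\le(1-\alpha\tau)d_s+K\tau^2 . \tag{7}
$$

First choose $\tau$ with $K\tau<\min(r_1-r_2,\alpha r_2)$. Suppose that a reset occurs at a date $s$ from which onward Lemma 4 applies. Then $d_s\le r_2$. The block after $s$ has no reset, because at its first reset we would have $\|\hat\theta_k-\theta^*\|\le r_2+K\tau<r_1$. So (7) applies and gives $d_{s^+}\le r_2$. Repeating the argument from $s^+$ shows that no further reset ever occurs. Thus there are finitely many resets, almost surely.

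Now take any $\tau\in(0,1]$. Iterate (7) along consecutive late blocks, and use item 1 of Lemma 4 within each block. This gives

$$
\limsup_{t\to\infty}d_t\le K\tau/\alpha+K\tau\qquad\text{almost surely.}
$$

Letting $\tau\to0$ along a sequence proves that $\theta_t\to\theta^*$. By continuity, $F(\theta_t)\to-F^*$. ■

## Appendix B: Details on the Extensions

**Proof of Proposition 1.** Boundedness of the shocks was used only in Lemma 4, to obtain (5), (6) and $\langle|Z_k|\rangle=O(1)$. We fix $\tau$ and show that all three still hold, almost surely, for large $s$. By (4) and Minkowski's inequality, $x_k$ and $\xi_k$ have moments of every order, bounded uniformly in $k$. Choose $p>2/\vartheta$.

Burkholder's (1973) inequality, combined with Minkowski's, states that scalar martingale differences satisfy

$$
\Big(E\Big|\sum m_k\Big|^p\Big)^{2/p}\le c_p\sum\big(E|m_k|^p\big)^{2/p},\qquad p\ge2,
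$$

where $c_p$ depends only on $p$. Hence $E|\langle\xi_k\rangle|^p=O((\gamma_{s+1}/\tau)^{p/2})$, which is summable in $s$. So $\langle\xi_k\rangle\to0$ almost surely as $s\to\infty$, and (5) holds. The same argument gives $\langle|\varepsilon_k|^2\rangle\to E|\varepsilon_1|^2$.

Next, the series $\sum_k(\gamma_k|X_k|)^p$ and $\sum_k(\gamma_k-\gamma_{k+1})|X_k|$ have finite expectations, so they converge almost surely. The middle expression in (6) therefore tends to zero, and (6) holds for large $s$.

Finally, (4) and convexity give

$$
|y_k|_0^2\le q|y_{k-1}|_0^2+K_1(1+|\varepsilon_k|^2)
$$

for a constant $K_1$. The norm $|\cdot|_0$ comes from (3), so $|y_k|_0^2$ is a linear function of $X_k$. By the previous paragraph, $\langle|y_k|_0^2\rangle-\langle|y_{k-1}|_0^2\rangle\to0$. Averaging the last display over the block shows that both averages are eventually at most

$$
1+\frac{K_1(1+E|\varepsilon_1|^2)}{1-q}.
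$$

Thus $\langle|Z_k|\rangle=O(1)$, with a nonrandom constant independent of $\tau$. ■

**Proof of Proposition 2.** Steps 2–5 of the proof of Lemma 4 use only that the state is bounded and that beliefs stay in a compact subset of $\Theta$. Fix an integer $j$ and apply Step 2 to $\xi_k\mathbf 1\{|x_{k-1}|\le j\}$. It follows that Lemma 4 holds on the event $\{\sup_t|x_t|\le j\}$, with $K$ depending on $j$. We work on this event.

Fix $\eta\in(0,c_2]$. By compactness, there is $\delta>0$ such that $DU(\theta)(G(\theta)-\theta)\le-2\delta$ on $\{\eta/2\le U\le c_1\}$. Also, $DU$ is bounded and uniformly continuous on a neighborhood of $\{U\le c_1\}$. For small $\tau$ and large $s$, Lemma 4 therefore has two consequences:

- Within a block, up to and including its first reset, $|U(\hat\theta_k)-U(\theta_s)|<\min(\eta/2,c_1-c_2)$.
- A block without a reset that starts with $U(\theta_s)\ge\eta/2$ lowers $U$ by at least $\delta\tau$.

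Hence a late block that starts in $\{U\le\eta\}$ has no reset and ends in that set. Taking $\eta=c_2$ shows that there are finitely many resets. For general $\eta$, the endpoints of consecutive late blocks must then enter $\{U\le\eta\}$ and stay there, so $\limsup_t U(\theta_t)\le3\eta/2$. Letting $\eta\to0$ along a sequence gives $U(\theta_t)\to0$, and compactness gives $\theta_t\to\theta^*$.

Taking the union over $j$ proves the first claim. The second follows from Step 1. ■

## Appendix C: The Optimal Policy

**Proof of Lemma 1.** We use the standard value-iteration argument, as in Bertsekas (1987) and EM. By LQ.1, $c\ge0$. For symmetric positive semi-definite $P$, completing the square gives

$$
x'\Gamma(P)x=\min_u\big\{c(x,u)+\beta(Ax+Bu)'P(Ax+Bu)\big\},
$$

with minimizer $u=-(Q+\beta B'PB)^{-1}(\beta B'PA+W')x$. Adding $C\varepsilon$ to the next state raises the expected value of the braces by $\beta\operatorname{tr}(PV)$. Let $P_j=\Gamma^j(0)$. By backward induction, the least expected cost of the first $j$ periods is

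$$
x'P_jx+\sum_{i=1}^j\beta^i\operatorname{tr}(P_{j-i}V).
$$

The matrices $P_j$ do not depend on $V$. Taking $V=0$ shows that, for every $x\in\mathbb R^n$, the sequence $x'P_jx$ is nondecreasing and bounded by the cost of the rule $u=F_0x$. That cost is finite by LQ.2. So $P_j$ converges to a symmetric positive semi-definite $P^*$, and $\Gamma(P^*)=P^*$ by continuity.

Letting $j\to\infty$ shows that every plan has expected cost at least

$$
v(x)=x'P^*x+\frac{\beta}{1-\beta}\operatorname{tr}(P^*V).
$$

On the other hand, $v\ge0$ and $v(x)=c(x,-F^*x)+\beta Ev(L^*x+C\varepsilon)$. Iterating this identity shows that the rule $u=-F^*x$ costs at most $v(x)$. ■
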